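\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[lem]{Example}
\newtheorem{rem}[lem]{Remark}

\title{A Conservation Law for the Stability of Convex Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability theorems for recovery by norm minimization usually assume that the program is told the noise level. Without this information the error can be huge, even for a signal that is recovered exactly from clean data. The known positive results require special properties of the norm.

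We show that for Gaussian measurements, no such property is needed. For any norm and any signal, suppose that some choice of the tuning parameter gives a small error from $M$ measurements. Then the untuned program does nearly as well, against adversarial noise, for most $m\geq M$. The loss is logarithmic in the distortion of the norm, and this is optimal. In particular, exact recovery implies stability and robustness with logarithmic constants.

The reason is that noise can only be amplified where the optimal value of the program grows quickly with $m$. We turn this principle into exact identities. For every norm $f$, the excess of a natural measure of noise amplification over that of the Euclidean norm, summed over all $m$, equals the spherical mean of $\log(ff^\circ)$, where $f^\circ$ is the dual norm. A second identity holds for all signals and all coercive convex regularizers.
\end{abstract}

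\section{Introduction}

A signal $x\in\R^d$ is to be reconstructed from $m\leq d$ measurements $b=Ax+n$, where $A\in\R^{m,d}$ is known and $n$ is noise. If $x$ has a structure which makes some convex function $f$ small, it is natural to solve
\begin{align}
 \min f(z)\ \text{ subject to } Az=b. \tag{$\calP_f$}
\end{align}
Typical choices of $f$ are the $\ell_1$-norm, the $\ell_\infty$-norm, nuclear norms and total variation. For $n=0$, this program is well understood. It returns $x$ exactly when $\ker A$ meets the descent cone of $f$ at $x$ trivially, and for Gaussian $A$ the number of measurements needed is known precisely \cite{CRPW,ALMT}.

\subsection*{The Problem of Unknown Noise}

When $n\neq0$, one usually passes to the relaxed program
\begin{align}
 \min f(z)\ \text{ subject to } \norm{Az-b}\leq\epsilon. \tag{$\calP_f^\epsilon$}
\end{align}
Flinth \cite{Flinth} proved that for an arbitrary norm, a positive angle between $\ker A$ and the descent cone at $x_0$ makes this program \emph{robust} to noise and \emph{stable} under perturbations of $x_0$. He also showed that if the unit ball is a polytope, exact recovery already forces such an angle. Two restrictions remain even when the angle is known. The parameter $\epsilon$ has to dominate the noise, and the stability constant contains as a factor the \emph{distortion}
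\[
 \Gamma=\max_{\norm z=1}f(z)\Big/\min_{\norm z=1}f(z),
\]
which in the examples above is a power of $d$ (for the seminorm case, see the notation below).

One would like to remove both. If $(\calP_f)$ recovers $x_0$ from clean data, does the \emph{same} program approximately recover a nearby signal from noisy data, with a good constant? At a prescribed $m$, the answer is no. A norm can be so small on an $m$-dimensional subspace that $(\calP_f)$ effectively inverts a square random matrix. This is the peak of the double descent curve \cite{HMRT}, and there can be many peaks \cite{CMBK}.

Our main point is that such behaviour draws on a fixed budget, of size about $\log\Gamma$, which all values of $m$ have to share. Let $A$ have independent standard normal entries, and suppose that $x_0$ is recovered from $M\leq d/2$ clean measurements with probability at least $1/2$. Fix a signal $x$ and a noise level $\nu$. We will show that for $99\%$ of the integers $m\in[M,2M]$, with high probability,
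\begin{equation}\label{eq:intro}
 \norm{\hat x-x}\leq C\log(2\Gamma)\,\big(\norm{x-x_0}+\nu\big)
\end{equation}
for all $\norm n\leq\nu\sqrt m$ and all solutions $\hat x$ of $(\calP_f)$. Nothing is assumed about the norm.

\subsection*{Related Work and Contributions}

For the $\ell_1$-norm, bounds like \eqref{eq:intro} hold with an absolute constant. This was discovered by Wojtaszczyk \cite{Woj}, whose \emph{quotient property} has since been applied to the nuclear norm and to other measurement models \cite{CP,BA,KKM}. That property has to be established anew for each norm, and it is used together with a decomposability argument. For individual matrices and non-polyhedral $f$, exact recovery need not imply any error bound that is linear in the noise \cite{NPV}.

In statistics, $(\calP_f)$ is called minimum norm interpolation. Bounds for general norms are given in \cite{CLG,KZSS,KB,KP,BS}. They become effective under geometric conditions on the norm, its position or the signal. The sharp rate for $\ell_1$ is found in \cite{WDY}. Closest in spirit to our work are the results for \emph{Hilbert} norms in \cite{Mallinar,ZSVS}, where the cost of interpolating rather than tuning is read off from the spectrum by means of a closed-form risk approximation. Also for Hilbert norms, Liang and Recht \cite{LR} control prediction errors by telescoping the norm of the interpolant.

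We obtain the following results, which to our knowledge are new.
\begin{enumerate}[(1)]
\item For every seminorm and signal, the untuned program with the worst noise competes with the best tuned program, outside a small set of values of $m$ (Theorem~\ref{theo:main}). The bound \eqref{eq:intro} is a special case (Corollary~\ref{cor:exact}).
\item The total noise amplification of a norm obeys an exact conservation law in every dimension (Theorem~\ref{theo:law}). There is a companion identity for general signals and convex functions (Theorem~\ref{theo:general}).
\item The logarithm in (1) is optimal, as is its square root, which replaces it for noise independent of $A$ (Proposition~\ref{prop:sharp}).
\end{enumerate}

Several ingredients are classical. Localized Gaussian widths and Gordon's inequality \cite{Gordon} are the standard tools for random sections of convex bodies \cite{GMT}. Bounding first the optimal value and then all feasible points below it is the strategy of \cite{CLG,KZSS}. Rotating a pair of Gaussian vectors is a device of Maurey and Pisier \cite{Pisier}. Theorem~\ref{theo:general} is related to the conic Crofton formula and to the tube formula for the Grassmann condition number \cite{AB}, although our proof uses neither.

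\subsection*{Notation}

We write $\norm\cdot$ for the Euclidean norm and $B$ for its closed unit ball. A vector or matrix is \emph{Gaussian} if its entries are independent and standard normal. The matrix $A_m\in\R^{m,d}$ and the vector $g\in\R^d$ are always Gaussian. The Gaussian width of a bounded set is $w(T)=\E\sup_{h\in T}\langle g,h\rangle$. The mean length $\ell_m$ of a Gaussian vector in $\R^m$ satisfies $m-1\leq\ell_m^2\leq m$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

For a seminorm $f\neq0$ with null space $\calN$, let $\alpha$ and $\beta$ be the best constants in
\[
 \alpha\dist(z,\calN)\leq f(z)\leq\beta\norm z ,
\]
and put $\Gamma=\beta/\alpha$. For a norm, $\calN=\{0\}$, and $f^\circ$ denotes the dual norm.

\section{Stability Without Tuning}

We begin by fixing the benchmark against which $(\calP_f)$ will be compared. It is deliberately generous: both the noise and the parameter $\epsilon$ may be chosen by someone who knows the signal and the matrix.

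\begin{defi}
Let $M\geq1$ be an integer and $\rho>0$. A signal $x$ is \emph{$(M,\rho)$-attainable} if, with probability at least $1/2$, there exist a vector $n$ with $\norm n\leq\rho\sqrt M$, a number $\epsilon\geq0$ and a solution $\tilde x$ of $(\calP_f^\epsilon)$ with matrix $A_M$ and data $A_Mx+n$, such that $\norm{\tilde x-x}\leq\rho$.
\end{defi}

\begin{example}\label{ex:attain}
If $x$ solves $(\calP_f)$ with data $A_Mx$ with probability at least $1/2$, it is $(M,\rho)$-attainable for all $\rho>0$. More generally, any error bound for the tuned program that holds with probability $1/2$ yields attainability, with $\rho$ the larger of the error and the noise level. The same is true for the penalized program $\min\norm{Az-b}^2+\lambda f(z)$, $\lambda>0$, since each of its solutions solves $(\calP_f^\epsilon)$ for some $\epsilon$.
\end{example}

The main theorem allows for two kinds of noise. One has level $\sigma$ and is fixed before the matrix is drawn. The other has level $\rho$ and may depend on the matrix.

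\begin{theo}\label{theo:main}
Let $f\neq0$ be a seminorm on $\R^d$, let $\dim\calN\leq M\leq d$, and let $x$ be $(M,\rho)$-attainable. For all $\sigma\geq0$ and $0<\eta\leq1/2$, there is a set $\calB\subseteq\{M,\dots,d\}$ with
\begin{equation}\label{eq:budget}
 \sum_{m\in\calB}\frac1m\leq C\eta\log\frac\Gamma\eta
\end{equation}
such that the following holds. Let $m\in\{M,\dots,d\}\setminus\calB$, and fix $n\in\R^m$ with $\norm n\leq\sigma\sqrt m$. With probability at least $1-Ce^{-c\eta^2m}$, simultaneously for all $b$ with $\norm{b-A_mx-n}\leq\rho\sqrt m$ and all $0\leq\epsilon\leq\rho\sqrt m$, every solution $\hat x$ of $(\calP_f^\epsilon)$ satisfies
\begin{equation}\label{eq:error}
 \norm{\hat x-x}\leq C\Big(\frac\rho\eta+\frac\sigma{\sqrt\eta}\Big).
\end{equation}
\end{theo}

\begin{rem}
\begin{enumerate}[(i)]
\item The case $\epsilon=0$ is the untuned program $(\calP_f)$.
\item We have $\Gamma\leq\sqrt d$ for all $\ell_p$-norms, and for every atomic norm whose atoms are unit vectors and include an orthonormal basis. This covers matrix and tensor nuclear norms. Total variation on a connected graph with $d$ vertices has $\dim\calN=1$ and $\Gamma\leq d^2$.
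\item Suppose that $\Gamma\leq d^p$ and $M\leq\sqrt d$. Since $\sum_{m=M}^d1/m\geq\frac12\log d$, a value of $\eta$ depending only on $p$ leaves at most $1\%$ of this sum to $\calB$. Thus, on the logarithmic scale, most $m$ enjoy \eqref{eq:error} with \emph{dimension-free} constants.
\item The set $\calB$ is deterministic, but it may depend on the signal and on the two noise levels. We make no claim of uniformity in these.
\end{enumerate}
\end{rem}

We need two forms of Gordon's inequality. The first is the escape theorem \cite{Gordon}: for a subset $S$ of the unit sphere and $s>0$,
\begin{equation}\label{eq:escape}
 \Prob\Big(\inf_{h\in S}\norm{A_mh}\leq\ell_m-w(S)-s\Big)\leq e^{-s^2/2}.
\end{equation}
The second produces feasible points.

\begin{lem}\label{lem:onto}
Let $T\subset\R^d$ be nonempty, compact and convex, let $n\in\R^m$ and $r>0$. With $g'\in\R^m$ Gaussian and independent of $g$, put
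\[
 Z=\max_{h\in T}\Big(\langle g,h\rangle-\big\Vert\norm hg'-n\big\Vert\Big).
\]
Then $A_mT\supseteq n+rB$ with probability at least $1-2\Prob(Z\leq r)$.
\end{lem}

\begin{proof}
By separation, the inclusion fails exactly when
\[
 \min_{\norm u=1}\max_{h\in T}\big(\langle u,A_mh\rangle-\langle u,n\rangle\big)<r.
\]
Gordon's min-max inequality \cite{Gordon}, in the form of \cite[Theorem 3]{TOH}, bounds the probability of this event by twice the probability that
\[
 \min_{\norm u=1}\max_{h\in T}\big(\langle g,h\rangle+\norm h\langle g',u\rangle-\langle u,n\rangle\big)\leq r.
\]
The last left hand side is at least $Z$.
\end{proof}

The idea of the proof of Theorem~\ref{theo:main} is to follow the cost of fitting the noise as $m$ grows. This cost is monotone and has a limited range, so it can double only a few times. Wherever it does not double, convexity prevents a large error.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
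After replacing $\eta$ by $\eta/50$, we may assume $\eta\leq1/100$. Attainability persists when $\rho$ is increased. By increasing one of $\rho$ and $\sigma$, we may therefore also assume $\sigma=\rho/\sqrt\eta$. We will prove the bound $\norm{\hat x-x}\leq32\rho/\eta$.

\medskip\noindent\emph{Step 1: The cost function.}
Let $x_1$ minimize $f$ on $x+\rho B$, and write $x_1=p+q$ with $p\in\calN$ and $q\perp\calN$. Put
\[
 x_0=p\ \text{ if }\norm q\leq\rho,\qquad x_0=x_1-\rho\,q/\norm q\ \text{ if }\norm q>\rho.
\]
In both cases $\norm{x-x_0}\leq2\rho$. In the second case,
\begin{equation}\label{eq:margin}
 f(x_0)=(1-\rho/\norm q)f(q)\leq f(x_1)-\alpha\rho.
\end{equation}
For $v,t>0$, define
\[
 T(v,t)=\{h:\ f(x_0+h)\leq f(x_0)+v,\ \norm h\leq t\},\qquad W(v,t)=w(T(v,t)).
\]
These sets are compact and convex, and contain $0$. For $s\geq1$, convexity of $f$ gives $T(sv,st)\subseteq sT(v,t)$, whence
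\begin{equation}\label{eq:scale}
 W(sv,st)\leq sW(v,t).
\end{equation}
Let $\psi(t)=\sqrt{t^2+\sigma^2}+10\rho$, and for $\lambda>0$ set
\[
 v(\lambda)=\inf\{v>0:\ W(v,t)\geq\lambda\psi(t)\text{ for some }t>0\}.
\]
If $W(v,t)\geq\lambda\psi(t)$ and $s\geq1$, then $W(v/s,t/s)\geq(\lambda/s)\psi(t/s)$ by \eqref{eq:scale}. Hence $u(\lambda)=v(\lambda)/\lambda$ is nondecreasing.

\medskip\noindent\emph{Step 2: The range of the cost.}
Put $\lambda_0=\sqrt M+10$ and $\lambda_1=(1-\eta)\ell_d$. We claim that $u(\lambda_0)>0$ and
\begin{equation}\label{eq:range}
 u(\lambda_1)\leq C\,\Gamma\eta^{-3/2}\,u(\lambda_0).
\end{equation}
Since $T(\beta t,t)=tB$, the choice $t=\lambda_1(\sigma+10\rho)/(\eta\ell_d)$ gives
\[
 W(\beta t,t)=t\ell_d=\lambda_1(t+\sigma+10\rho)\geq\lambda_1\psi(t).
\]
Therefore $u(\lambda_1)\leq11\beta\rho\,\eta^{-3/2}/\ell_d$. As $\lambda_0\leq11\sqrt M$, the claim will follow once we show that
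\[
 v(\lambda_0)\geq\alpha\rho\sqrt{M/d}.
\]
Suppose, to the contrary, that $W(v,t)\geq\lambda_0\psi(t)$ for some $v<\alpha\rho\sqrt{M/d}$ and $t>0$.

If $\norm q\leq\rho$, then $x_0\in\calN$, and each $h\in T(v,t)$ is within $v/\alpha$ of $\calN$. Thus
\[
 W(v,t)\leq t\sqrt{\dim\calN}+v\sqrt d/\alpha\leq\sqrt M(t+\rho)<\lambda_0\psi(t),
\]
which is a contradiction.

If $\norm q>\rho$, apply Lemma~\ref{lem:onto} with $m=M$, $n=0$, $T=T(v,t)$ and $r=10\rho\lambda_0$. The variable $Z$ is at least $\max_{h\in T}\langle g,h\rangle-t\norm{g'}$. This is a $\sqrt2t$-Lipschitz function of $(g,g')$ with mean at least $10t+r$. By Gaussian concentration, $A_MT\supseteq rB$ with probability at least $1-2e^{-25}$. Moreover, $\norm{A_M(x-x_0)}\leq2\rho\lambda_0$ with probability at least $1-e^{-50}$. With positive probability, both events occur together with the event in the definition of attainability. Let $n$, $\epsilon$ and $\tilde x$ be as in that definition. As $\norm{A_M(x-x_0)+n}\leq r$, there is an $h\in T$ with $A_M(x_0+h)=A_Mx+n$. The point $x_0+h$ is feasible for $(\calP_f^\epsilon)$, so that
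\[
 f(x_1)\leq f(\tilde x)\leq f(x_0+h)<f(x_0)+\alpha\rho.
\]
This contradicts \eqref{eq:margin}, and \eqref{eq:range} is proved.

\medskip\noindent\emph{Step 3: The exceptional set.}
For suitable $C$ and $c$, the probability estimate is void unless $\eta^2m\geq100$. We consider only such $m$. Write $\lambda_\pm=(1\pm4\eta)\sqrt m$, and let $\calB$ consist of those $m$ which violate one of the conditions
\begin{equation}\label{eq:good}
 \lambda_-\geq\lambda_0,\qquad\lambda_+\leq\lambda_1,\qquad v(\lambda_+)<2v(\lambda_-).
\end{equation}
Call a set of integers $m\geq100\eta^{-2}$ a \emph{cluster} if the ratio of any two of them is at most $1+C\eta$. The sum of $1/m$ over a cluster is $O(\eta)$.

A violation of the first condition implies $(1-5\eta)\sqrt m<\sqrt M$. A violation of the second implies $(1+4\eta)\sqrt m>(1-\eta)^2\sqrt d$. Since $M\leq m\leq d$, these account for two clusters. For the other $m\in\calB$, we have $[\lambda_-,\lambda_+]\subseteq[\lambda_0,\lambda_1]$ and $u(\lambda_+)\geq\frac32u(\lambda_-)$. Among their intervals, choose a maximal disjoint family. By \eqref{eq:range} and the monotonicity of $u$, it has at most $C\log(\Gamma/\eta)$ members. Each of the remaining intervals meets a member, and the $m$ whose intervals meet a given member form a cluster. This proves \eqref{eq:budget}.

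\medskip\noindent\emph{Step 4: The optimal value.}
Now let $m$ satisfy \eqref{eq:good}, and choose $v$ with $v(\lambda_+)<v<2v(\lambda_-)$. There is a $t_1>0$ with $W(v,t_1)\geq\lambda_+\psi(t_1)$. Outside an event of probability $Ce^{-c\eta^2m}$, we have
\begin{gather*}
 \max_{h\in T(v,t_1)}\langle g,h\rangle\geq W(v,t_1)-\eta\sqrt m\,t_1,\\
 \norm{g'}^2\leq(1+\eta)m,\qquad|\langle g',n\rangle|\leq\eta\sqrt m\norm n.
\end{gather*}
The last two inequalities give $\norm{tg'-n}^2\leq(1+2\eta)m(t^2+\sigma^2)$ for all $t\geq0$. Hence the variable $Z$ belonging to $T(v,t_1)$ satisfies
\[
 Z\geq(1+4\eta)\sqrt m\,\psi(t_1)-\eta\sqrt m\,t_1-(1+\eta)\sqrt m\sqrt{t_1^2+\sigma^2}>10\rho\sqrt m.
\]
By Lemma~\ref{lem:onto} and concentration, with probability at least $1-Ce^{-c\eta^2m}$,
\[
 A_mT(v,t_1)\supseteq n+10\rho\sqrt m\,B\qquad\text{and}\qquad\norm{A_m(x-x_0)}\leq4\rho\sqrt m.
\]
On this event, every $b$ in the statement satisfies $\norm{b-A_mx_0-n}\leq5\rho\sqrt m$, so $A_mz=b$ has a solution in $x_0+T(v,t_1)$. Consequently, for every solution $\hat x$ of $(\calP_f^\epsilon)$, the vector $\hat h=\hat x-x_0$ obeys
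\begin{equation}\label{eq:local}
 f(x_0+\hat h)\leq f(x_0)+v,\qquad\norm{A_m\hat h-n}\leq6\rho\sqrt m.
\end{equation}

\medskip\noindent\emph{Step 5: The error.}
Let $t_2=30\rho/\eta$. From $v/2<v(\lambda_-)$, \eqref{eq:scale} and $\sigma^2=\rho^2/\eta$, we get
\begin{align*}
 W(v,t_2)\leq2W(v/2,t_2/2)&\leq2\lambda_-\psi(t_2/2)\\
 &\leq\lambda_-\big(t_2+2\sigma^2/t_2+20\rho\big)\leq(1-3\eta)\sqrt m\,t_2.
\end{align*}
Let $P\in\R^{m-1,m}$ be a fixed matrix with orthonormal rows and $Pn=0$. Then $PA_m$ is Gaussian, and $\ell_{m-1}\geq(1-\eta)\sqrt m$. By \eqref{eq:escape} with $s=\eta\sqrt m$, with probability at least $1-e^{-\eta^2m/2}$,
\[
 \norm{PA_mh}\geq\eta\sqrt m\,t_2=30\rho\sqrt m\quad\text{for all }h\in T(v,t_2)\text{ with }\norm h=t_2.
\]
If $\norm{\hat h}>t_2$, then by \eqref{eq:local} and convexity, $h=t_2\hat h/\norm{\hat h}$ is such a vector, and yet $\norm{PA_mh}\leq6\rho\sqrt m$. Hence $\norm{\hat h}\leq t_2$, and $\norm{\hat x-x}\leq t_2+2\rho\leq32\rho/\eta$.
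\end{proof}

\subsection{Exact Recovery Implies Stability and Robustness With Logarithmic Constants.}

We can now give the precise form of \eqref{eq:intro}. Note that the distance to the recoverable signal is measured in the Euclidean norm, like the error. Bounds of this kind are known as instance optimality in probability.

\begin{cor}\label{cor:exact}
Let $f\neq0$ be a seminorm and $\dim\calN\leq M\leq d/2$. Suppose that $x_0$ solves $(\calP_f)$ with data $A_Mx_0$ with probability at least $1/2$. Let $x\in\R^d$, $\nu>0$, $\sigma\geq0$, $0<\delta\leq1/2$ and $K=\delta^{-1}\log(\Gamma/\delta)$. For all but at most $\delta M$ integers $m\in[M,2M]$, the following holds.

Fix $n$ with $\norm n\leq\sigma\sqrt m$. With probability at least $1-Ce^{-cm/K^2}$, for all $n'$ with $\norm{n'}\leq\nu\sqrt m$, every solution of $(\calP_f)$ with data $A_mx+n+n'$ satisfies
\[
 \norm{\hat x-x}\leq CK\big(\norm{x-x_0}+\nu\big)+C\sqrt K\,\sigma.
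\]
\end{cor}

\begin{proof}
By Example~\ref{ex:attain}, we may apply Theorem~\ref{theo:main} to $x_0$ with $\rho=2\norm{x-x_0}+\nu$. Take $\eta=c_1/K$. If the absolute constant $c_1$ is small enough, the right hand side of \eqref{eq:budget} is at most $\delta/2$, so $\calB$ has at most $\delta M$ elements in $[M,2M]$. With probability at least $1-e^{-m/2}$, we have $\norm{A_m(x-x_0)+n'}\leq\rho\sqrt m$ for all the vectors $n'$ in question. Now use \eqref{eq:error} and the triangle inequality.
\end{proof}

\section{How Much Noise Amplification Is Unavoidable?}

The proof above showed that a large error forces the optimal value to grow. In this section we show that, for noise independent of the matrix, the relation between the two is an equality. No concentration is involved, and the results hold in every dimension. Afterwards we verify that Theorem~\ref{theo:main} is sharp.

\subsection{The Conservation Law for Norms.}

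Let $f$ be a norm, and consider data consisting of noise only. For $1\leq m\leq d$, fix a unit vector $u_m\in\R^m$, and let $x_m$ solve $(\calP_f)$ with matrix $A_m$ and data $u_m$. Noise of level $\sigma$, that is, of length $\sigma\sqrt m$, then causes the error $\kappa_m\sigma$, where $\kappa_m=\sqrt m\norm{x_m}$. With $a\in\R^d$ an independent Gaussian vector, we measure this amplification by
\[
 \calE_m(f)=\E\,\Theta(\langle a,x_m\rangle),\qquad\Theta(s)=s\arctan s-\tfrac12\log(1+s^2).
\]
The function $\Theta$ is even, and $\Theta'=\arctan$. It therefore behaves like $s^2/2$ near zero and like $\pi|s|/2$ at infinity. So $\calE_m(f)$ is comparable to $\E\min(\norm{x_m}^2,\norm{x_m})$, and should be thought of as the mean of $\kappa_m^2/(2m)$.

\begin{theo}\label{theo:law}
For every norm $f$ on $\R^d$ and $1\leq m<d$, the solution $x_m$ is almost surely unique, and
\begin{equation}\label{eq:step}
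 \calE_m(f)=\E\log f(x_{m+1})-\E\log f(x_m).
\end{equation}
Moreover $\calE_m(f)\geq\calE_m(\norm\cdot)$, and with $\omega$ uniform on the unit sphere,
\begin{equation}\label{eq:law}
 \sum_{m=1}^{d-1}\Big(\calE_m(f)-\calE_m(\norm\cdot)\Big)=\calL(f):=\E\log\big(f(\omega)f^\circ(\omega)\big).
\end{equation}
\end{theo}

The proof is a reduction to the following fact from plane geometry.

\begin{lem}\label{lem:plane}
Let $Q\subset\R^2$ be a convex body with $0$ in its interior. Let $h$ and $r$ be its support and radial functions, viewed as functions of the angle. Then
\[
 \int_0^{2\pi}\Theta(h'/h)\,d\theta=\int_0^{2\pi}(\log h-\log r)\,d\theta.
\]
\end{lem}

\begin{proof}
Assume first that $\partial Q$ is smooth with positive curvature, and let $X=h'/h$. The boundary point with normal angle $\theta$ has polar angle $\varphi=\theta+\arctan X$ and length $h\sqrt{1+X^2}$. Thus
\[
 \int_0^{2\pi}\log r\,d\varphi=\int_0^{2\pi}\Big(\log h+\tfrac12\log(1+X^2)\Big)\big(1+(\arctan X)'\big)\,d\theta.
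\]
The term $\log(1+X^2)(\arctan X)'$ is the derivative of a periodic function, so it integrates to zero. Partial integration gives $\int(\log h)(\arctan X)'=-\int X\arctan X$, and the identity follows. A general $Q$ is a Hausdorff limit of such bodies. Along the approximation, $h$ and $r$ converge uniformly, and $h'$ converges boundedly almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:law}]
By rotation invariance, the choice of the unit vectors is immaterial. Let $A_m$ and $A_{m+1}$ consist of the first rows of one Gaussian sequence $a_1,a_2,\dots$, and let $u_m$ and $u_{m+1}$ both be the $m$-th standard basis vector. Consider
\[
 Q=\big\{(\langle a_m,z\rangle,\langle a_{m+1},z\rangle):\ f(z)\leq1,\ \langle a_i,z\rangle=0\text{ for }i<m\big\}.
\]
Since $m<d$, this is almost surely a planar convex body with $0$ in its interior. Its distribution is rotation invariant. By homogeneity of $f$,
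\[
 f(x_m)=1/h(0),\qquad f(x_{m+1})=1/r(0).
\]
A support function is differentiable at almost every angle. By rotation invariance, $h$ is therefore almost surely differentiable at $0$, and then $(h(0),h'(0))$ is the only point of $Q$ with first coordinate $h(0)$. The image of $x_m/f(x_m)$ is such a point, so
\[
 \langle a_{m+1},x_m\rangle=h'(0)/h(0)
\]
for every solution $x_m$. As $a_{m+1}$ is independent of the solution set, that set is almost surely a single point.

Next, $f(x_m)$ lies between $\alpha$ and $\beta$ times the length of the shortest solution of $A_mz=u_m$. This length is the reciprocal of a $\chi$-variable with $d-m+1$ degrees of freedom. Hence all the logarithms are integrable. Taking expectations in Lemma~\ref{lem:plane}, and using rotation invariance to replace each angle by $0$, we obtain \eqref{eq:step}.

The Euclidean program returns the shortest solution, and $\Theta$ increases with $|s|$. This gives $\calE_m(f)\geq\calE_m(\norm\cdot)$. Finally, $f(x_1)=1/f^\circ(a_1)$, while $x_d=A_d^{-1}u_d$ does not depend on $f$ and has a uniformly distributed direction. Summing \eqref{eq:step} yields
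\[
 \sum_{m=1}^{d-1}\calE_m(f)=\calL(f)+\E\log\norm{x_d}+\E\log\norm{a_1}.
\]
Subtracting the same equation for the Euclidean norm proves \eqref{eq:law}.
\end{proof}

Thus the design of a norm can move noise amplification from one value of $m$ to another, but the total is fixed by the single number $\calL(f)\in[0,\log\Gamma]$. By \eqref{eq:step}, the Euclidean terms with $m\leq d/2$ have a bounded sum. It follows that
\begin{equation}\label{eq:kappa}
 \sum_{m\leq d/2}\frac1m\,\E\min\big(\kappa_m^2,\sqrt m\,\kappa_m\big)\leq C\big(1+\calL(f)\big).
\end{equation}

\begin{example}
For the $\ell_1$-norm, $\calL(f)=\frac12\log\log d+O(1)$. This agrees, including the constant, with the sum of $\kappa_m^2/(2m)$ suggested by the rate $\kappa_m^2\approx1/\log(d/m)$ of \cite{WDY}. In general, Jensen's inequality gives $\calL(f)\leq\log(\E f(\omega)\,\E f^\circ(\omega))$, the logarithm of the $MM^*$ product of convex geometry \cite{Pisier}. (Related products appear as parameters in the bounds of \cite{KB}.) For the nuclear norm on square matrices this product is bounded, so the whole sum in \eqref{eq:kappa} is $O(1)$.
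\end{example}

\subsection{General Signals and Convex Functions.}

In the presence of a signal, homogeneity is lost. An exact identity survives if the error is weighted by the length of the dual certificate.

Let $f:\R^d\to\R$ be convex with bounded sublevel sets, let $x\in\R^d$ and $\sigma>0$. For $i\leq d$, let $b_i=\langle a_i,x\rangle+\sigma\xi_i$, with independent Gaussian $a_i\in\R^d$ and $\xi_i\in\R$. Let $A_m$ and $b^{(m)}$ collect the first $m$ rows and data. Denote the optimal value of the corresponding program $(\calP_f)$ by $v_m$, with $v_0=\min f$. Let $\hat x_m$ be a solution and $y_m$ a Lagrange multiplier, so that $A_m^Ty_m\in\partial f(\hat x_m)$. Finally, let
\[
 s_m=\big(\norm{\hat x_m-x}^2+\sigma^2\big)^{1/2}
\]
be the root mean square error in predicting a new measurement.

\begin{theo}\label{theo:general}
For $1\leq m<d$ and every Borel function $\phi:\R\to[0,\infty)$,
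\[
 \E\big[\phi(v_m)\,\norm{y_m}\,s_m\big]=\ell_m\,\E\int_{v_{m-1}}^{v_{m+1}}\phi(t)\,dt.
\]
\end{theo}

\begin{proof}
We first differentiate the optimal value $v(A,b)$ of $(\calP_f)$ on the open set where $A$ has rank $m$. Solutions are locally bounded there. A solution $\hat x$ for $(A,b)$ becomes feasible for $(A',b')$ after adding $(A')^\dagger(b'-A'\hat x)$. Hence $v$ is locally Lipschitz. Since $(A_m,b^{(m)})$ has a density, it is almost surely a point of differentiability. At such a point, the multiplier is unique and equals $y=\nabla_bv$, because the multipliers are the subgradients of the convex function $v(A,\cdot)$. For any solution $\hat x$, the function $H\mapsto v(A+H,b+H\hat x)$ is maximal at $H=0$, and therefore
\begin{equation}\label{eq:gradient}
 \nabla_Av=-y\hat x^T.
\end{equation}
In particular, $\hat x$ is unique unless $y=0$, so $\norm{y_m}s_m$ is well defined almost surely.

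Now keep the first $m-1$ measurements, and take as the $m$-th one
\[
 (a_\theta,b_\theta)=\cos\theta\,(a_m,b_m)+\sin\theta\,(a_{m+1},b_{m+1}).
\]
Let $V(\theta)$ be the resulting optimal value. Almost surely, $V$ is Lipschitz and $\pi$-periodic, with values in $[v_{m-1},v_{m+1}]$. We claim that it takes each $t\in(v_{m-1},v_{m+1})$ exactly twice per period. Indeed, let
\[
 Q_t=\big\{(\langle a_m,z\rangle-b_m,\ \langle a_{m+1},z\rangle-b_{m+1}):\ f(z)\leq t,\ A_{m-1}z=b^{(m-1)}\big\}.
\]
Since $t>v_{m-1}$ and the rows are linearly independent, this is a planar convex body whose interior is the image of the points with $f(z)<t$. Since $t<v_{m+1}$, it does not contain $0$. The equation $V(\theta)=t$ says that the line through $0$ orthogonal to $(\cos\theta,\sin\theta)$ meets $Q_t$ but not its interior. There are exactly two such lines. The area formula now gives
\begin{equation}\label{eq:area}
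 \int_0^\pi\phi(V(\theta))\,|V'(\theta)|\,d\theta=2\int_{v_{m-1}}^{v_{m+1}}\phi(t)\,dt.
\end{equation}

It remains to take expectations. For fixed $\theta$, the $m$ measurements defining $V(\theta)$ are distributed like $(A_m,b^{(m)})$. The derivative $(a_\theta',b_\theta')$ is a further measurement, independent of them. By \eqref{eq:gradient}, almost surely
\[
 V'(\theta)=y(m)\big(b_\theta'-\langle a_\theta',\hat x\rangle\big),
\]
where $y(m)$ is the last entry of the multiplier. Given the $m$ measurements, the bracket is a centered normal variable with variance $\norm{\hat x-x}^2+\sigma^2$. Hence
\[
 \E\big[\phi(V(\theta))|V'(\theta)|\big]=\sqrt{2/\pi}\;\E\big[\phi(v_m)\,|y_m(m)|\,s_m\big].
\]
Multiplying $(A_m,b^{(m)})$ from the left by an orthogonal matrix preserves its distribution and the feasible set, and rotates $y_m$. We may thus replace $|y_m(m)|$ by its rotational average $\sqrt{2/\pi}\,\norm{y_m}/\ell_m$. Inserting this in \eqref{eq:area} finishes the proof.
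\end{proof}

Convexity allows us to eliminate the multiplier, at the price of an inequality.

\begin{cor}
For every $x_0\in\R^d$, $\tau>0$ and $N\leq d$,
\[
 \sum_{m=1}^{N-1}\E\bigg[\frac{s_m\,\mathbf 1_{\{v_m>f(x_0)+\tau\}}}{\ell_m\norm{b^{(m)}-A_mx_0}}\bigg]\leq2\,\E\log\max\Big(1,\frac{v_N-f(x_0)}\tau\Big).
\]
\end{cor}

\begin{proof}
The subgradient inequality gives $v_m-f(x_0)\leq\norm{y_m}\norm{b^{(m)}-A_mx_0}$. Apply Theorem~\ref{theo:general} with $\phi(t)=1/(t-f(x_0))$ for $t>f(x_0)+\tau$, and $\phi(t)=0$ otherwise. Then sum over $m$, noting that each $t$ lies in at most two of the intervals $(v_{m-1},v_{m+1})$.
\end{proof}

The denominator on the left concentrates around $ms_*$, where $s_*=(\norm{x_0-x}^2+\sigma^2)^{1/2}$ is the prediction error of $x_0$. So, once the optimal value has passed $f(x_0)+\tau$, the ratios $s_m/s_*$ have a logarithmically bounded sum with respect to the weights $1/m$. Here the heights of the peaks are included.

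\subsection{Can the Logarithm Be Removed?}

The conservation law leaves open that the budget is always spent on a few narrow peaks, in which case most $m$ would have a bounded constant. The last result shows that it can be spread evenly. Its proof is deferred to Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
Fix $\Lambda\geq350$, and let
\[
 f(z)=\Big(\sum_{i=1}^de^{2\Lambda i/d}z(i)^2\Big)^{1/2},
\]
so that $\log\Gamma\leq\Lambda$. Denote the solution of $(\calP_f)$ with matrix $A_m$ and data $n$ by $\Delta(n)$. Let $d\to\infty$ and $m/d\to\mu\in[1/3,2/3]$, and let $n_0\in\R^m$ be deterministic with $\norm{n_0}=\sqrt m$. Then, with probability tending to one,
\[
 \max_{\norm n=\sqrt m}\norm{\Delta(n)}\geq c\Lambda\qquad\text{and}\qquad\norm{\Delta(n_0)}\geq c\sqrt\Lambda.
\]
\end{prop}

The signal $x_0=0$ is recovered exactly from any number of measurements. Nevertheless, for large $d$, \emph{every} $m\in[d/3,2d/3]$ suffers these losses. For fixed $\delta$, both factors $K$ and $\sqrt K$ in Corollary~\ref{cor:exact} therefore have the optimal dependence on $\Gamma$.

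\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Write $A=A_m$, and put
\[
 L=d/\Lambda,\qquad p=\lfloor L\rfloor,\qquad j=m-4L,\qquad k=m-\lceil50L\rceil.
\]
The weight of the $i$-th coordinate is $e^{i/L}$, and $k\geq d/6$ for large $d$. All random statements below hold with probability tending to one. We will find a subspace which $A$ nearly annihilates, but which is nevertheless almost reproduced by the program.

First, $f$ is large on the kernel:
\begin{equation}\label{eq:kernel}
 f(z)\geq e^{j/L}\Lambda^{-1/2}\norm z\qquad\text{for all }z\in\ker A.
\end{equation}
Indeed, the unit vectors violating this inequality lie in the ellipsoid
\[
 \sum_i\big(1+e^{2(i-j)/L}\big)z(i)^2\leq1+1/\Lambda.
\]
Its squared Gaussian width is at most
\[
 (1+1/\Lambda)\sum_i\big(1+e^{2(i-j)/L}\big)^{-1}\leq(1+1/\Lambda)(j+L/2)\leq m-2L.
\]
Since $\ell_m-\sqrt{m-2L}\to\infty$, \eqref{eq:kernel} follows from \eqref{eq:escape}.

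Next, let $A'$ consist of the first $k$ columns of $A$, and let
\[
 q=\lim k/m=1-50/(\mu\Lambda)\in[4/7,1).
\]
By the Marchenko--Pastur theorem \cite{MP}, the empirical eigenvalue distribution of $(A')^TA'/m$ converges to the density
\[
 \frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi qt}\quad\text{on }[t_-,t_+],\qquad t_\pm=(1\pm\sqrt q)^2.
\]
The interval $[2t_-,4t_-]$ has mass at least $\sqrt{t_-}/(4\pi)\geq(1-q)/(8\pi)$. As $k(1-q)/L\to50q>8\pi$, at least $p$ eigenvalues are at most $4t_-$. Let $S\subseteq\R^k\subseteq\R^d$ be spanned by the eigenvectors of the $p$ smallest ones. Then
\begin{equation}\label{eq:small}
 \norm{Az}\leq2(1-q)\sqrt m\,\norm z\leq300\,\Lambda^{-1}\sqrt m\,\norm z\qquad\text{for all }z\in S.
\end{equation}

The subspace $S$ is uniformly distributed in $\R^k$, so it has the same law as the range of a Gaussian matrix $H\in\R^{k,p}$. Let $D$ be the diagonal matrix of the first $k$ weights. Its operator norm is $e^{k/L}$, and its Frobenius norm is at most $\sqrt L\,e^{k/L}$. The standard bound $\E\norm{DH}_{\rm op}\leq\norm D_F+\sqrt p\,\norm D_{\rm op}$ and Gaussian concentration give $\norm{DH}_{\rm op}\leq3\sqrt L\,e^{k/L}$. By \eqref{eq:escape}, the smallest singular value of $H$ is at least $\sqrt k-2\sqrt L\geq\sqrt d/4$. Hence
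\begin{equation}\label{eq:cheap}
 f(z)\leq12\,e^{k/L}\Lambda^{-1/2}\norm z\qquad\text{for all }z\in S.
\end{equation}

For $z\in S$, the vector $z-\Delta(Az)$ lies in $\ker A$, and $f(z-\Delta(Az))\leq2f(z)$. By \eqref{eq:kernel} and \eqref{eq:cheap}, its length is at most $24e^{-46}\norm z\leq\norm z/2$. Together with \eqref{eq:small}, this shows that
\[
 \norm{\Delta(Az)}\geq\frac{\norm z}2\geq\frac\Lambda{600\sqrt m}\norm{Az}\qquad\text{for all }z\in S.
\]
Since $A$ is injective on $S$, the first assertion follows.

The map $\Delta$ is linear, because $f$ is a Hilbert norm. We have just seen that it has $p$ singular values of size at least $\Lambda/(600\sqrt m)$. Its distribution is invariant under rotations of $\R^m$, so we may regard $n_0$ as independent of $\Delta$ and uniform on the sphere of radius $\sqrt m$. The projection of $n_0$ onto the $p$ leading right singular vectors then has squared length at least $p/2$. We conclude that
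\[
 \norm{\Delta(n_0)}^2\geq\frac p2\cdot\frac{\Lambda^2}{600^2\,m}\geq c\Lambda,
\]
which is the second assertion. \qed

\end{document}
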